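# The Solubility Threshold of Fixed Ratio NK Landscapes for k = 2 and for Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decision problem for NK landscapes in the fixed ratio model $N(n,k,z)$, where a local fitness function has $z$ zeros on average. Gao and Culberson proved that $N(n,2,z)$ is asymptotically insoluble for $z>z_0=(27-7\sqrt5)/4\approx2.837$. Choi, Jung and Kim proved that it is soluble with positive probability for $z<z_0$. We show that for $z<z_0$ a polynomial algorithm finds a solution with probability tending to 1, so $z_0$ is a sharp threshold. For every sufficiently large fixed $k$, we locate the transition up to an exponentially small additive error. With $z_k^*=2^k-\frac14(2/\sqrt e)^k$, a random instance is asymptotically soluble for $z\le z_k^*-e^{-k/30}$ and asymptotically insoluble for $z>z_k^*$. For such $k$ and $z_k^*<z\le2^k-1$, resolution refutations have exponential size with probability tending to 1.

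## 1. Introduction

The NK landscape of Kauffman (1989) is a sum of $n$ local fitness functions, each depending on $k+1$ of $n$ binary variables. When these functions take the values 0 and 1, one can ask whether all of them can equal 1 simultaneously. Gao and Culberson (2002) introduced the fixed ratio model to study this question on random instances. They conjectured that the model has a solubility threshold in the number $z$ of zeros per function (their Conjecture 4.1), although they suspected that the transition would be coarse. Their main result (Theorem 4.3) is that for $k=2$ a random instance is asymptotically insoluble when
$$z>z_0=\frac{27-7\sqrt5}{4}\approx2.837 .$$

The closest later work is that of Choi, Jung and Kim (2008). They reproved this bound with branching processes, and showed that a variant of the unit clause algorithm succeeds with positive probability for $z<z_0$. That result does not decide whether the probability of solubility tends to 1. We know of no result locating the transition for any $k\ge3$. The recent solution of the threshold problem for random $k$-SAT (Carenini, 2026; OpenAI, 2026; Panchenko, 2026) concerns independent clauses, whereas the clauses of an NK landscape come in bundles on the same variables.

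In this paper, we prove the conjecture for $k=2$ and determine the location of the transition for large $k$. For $k=2$ and $z<z_0$, we give a polynomial algorithm that succeeds with probability tending to 1 (Theorem 3.1). For general $k$, the expected number of solutions gives the upper bound $2^k$, and the conflicting pairs of Gao and Culberson appear at $2^k-1$. For large $k$ the transition lies exponentially far below both values, within $e^{-k/30}$ of
$$z_k^*=2^k-\frac14\Big(\frac2{\sqrt e}\Big)^k$$
(Theorems 4.1 and 4.2). For large $k$ and $z_k^*<z\le 2^k-1$, instances are also exponentially hard for resolution (Theorem 4.3).

Our treatment of $k=2$ follows the unit clause and branching process approach of Choi, Jung and Kim. We add a repair step, in the spirit of the limited backtracking of Frieze and Suen (1996). For large $k$ we count locally maximal solutions, a device of Dubois and Boufkhad (1997) and Kirousis, Kranakis, Krizanc and Stamatiou (1998). That such a correction for free variables can be matched from below was shown for NAE-SAT by Coja-Oghlan and Panagiotou (2012). Our lower bound uses a different method. We expand the count in the random tables, and separate small terms from large ones as Aizenman, Lebowitz and Ruelle (1987) did for spin glasses. The small terms are controlled by an induction in the style of Dobrushin (1996), and only the large terms by a second moment.

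The paper proceeds as follows. Section 2 defines the model. Section 3 treats $k=2$ and Section 4 treats large $k$. Section 5 discusses the implications and what remains open.

## 2. NK Landscapes and the Fixed Ratio Model

An instance consists of functions $f_1,\dots,f_n$ with values in $\{0,1\}$. The function $f_a$ depends on its *main variable* $x_a$ and on $k$ other variables, chosen uniformly without replacement and independently for each $a$. A *solution* is an $x\in\{0,1\}^n$ with $f_a(x)=1$ for all $a$.

**Definition 2.1.** *In the fixed ratio model $N(n,k,z)$, a uniformly random set of $\lfloor(1-z+\lfloor z\rfloor)n\rfloor$ functions have $z_a=\lfloor z\rfloor$ zeros, and the others have $z_a=\lfloor z\rfloor+1$ zeros. The positions of the zeros among the $2^{k+1}$ table entries are uniform and independent for different functions.*

The parameters $k$ and $z$ are fixed, and *whp* means with probability tending to 1 as $n\to\infty$. Adding zeros at random shows that the probability of solubility is non-increasing in $z$.

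Let $G$ be the bipartite graph joining each function to its variables. We write $\Gamma(X)$ for the neighborhood of a vertex set $X$, and $d(v)$ for the degree of a variable $v$. The assignment obtained from $x$ by flipping $v$ is denoted $x^v$.

Each $d(v)-1$ is binomial with mean $k$. By the bounded differences inequality (McDiarmid, 1989), the empirical degree distribution converges in probability to that of $1+\mathrm{Poisson}(k)$. In particular, for fixed $0<\theta<1$, whp
$$\sum_v\theta^{d(v)}=\big(\theta e^{-k(1-\theta)}+o(1)\big)n. \tag{2.1}$$

## 3. Analysis of the Model for k = 2

Fix $z<z_0$ and choose $\alpha$ with $\max(z-2,5/6)<\alpha<z_0-2$. We make two changes to the model.

First, we let the tables be independent, each having three zeros with probability $\alpha$ and two otherwise. An algorithm can obtain such tables from $N(n,2,z)$, up to $o(1)$ in total variation, by adding random zeros. A solution of the new instance solves the old one.

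Second, we give each function one *main slot* and two *side slots*, and fill the side slots with independent uniform variables. No function repeats a variable with probability tending to $e^{-3}$, and conditioning on this event restores the original graph. It is therefore enough to succeed whp in the changed model.

### 3.1 Residual Instances

Fixing the value in one slot of a ternary function leaves a *face* of four entries. If the face has two adjacent zeros, its ones form a subcube. It is then equivalent to one or two *demands*, a demand being a required value for a slot. Otherwise we keep the face as a *binary function*, and we write $q>0$ for the probability of this case. A binary function either has at most one zero or is a *parity function*, with two diagonal zeros. Fixing one of its slots produces at most one demand.

Both ends of a given edge of the cube are zeros with probability $(1-\alpha)/28+6\alpha/56$. Hence each remaining slot of a ternary function receives a demand with probability $\lambda/2$, where
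$$\lambda=\frac{1+2\alpha}7,\qquad \frac8{21}<\lambda<\frac{3-\sqrt5}2 . \tag{3.1}$$
A binary function produces a demand with probability $b/q$, where
$$b=2\binom51\Big/\binom82=2\binom52\Big/\binom83=\frac5{14}.$$
Indeed, one of the two entries compatible with both fixed values must be a zero, and its two neighbors in the face must be ones.

For $\sigma=(m,T,B,C)$, let $I(\sigma)$ be the random instance on $m$ variables with

- $T$ ternary functions,
- $B$ binary functions having a main slot and a side slot, and
- $C$ binary functions having two side slots.

The main slots hold distinct uniform variables, and the side slots hold independent uniform variables. The tables are independent, with the laws described above. We start from $I(n,n,0,0)$. A *parity cycle* is a cycle of the incidence multigraph on which every function is a parity function.

**Lemma 3.1.** *A connected instance with at most one cycle and no parity cycle has a solution, which can be found in polynomial time.*

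*Proof:* For every function, any value in one slot extends to a satisfying assignment. So it suffices to treat the cycle. A non-parity function on the cycle excludes at most one pair of values for its two cycle slots. Orient the cycle. Let each non-parity function set the next variable so as to avoid its excluded pair, whatever the value of the previous variable. Then let each parity function determine the next variable from the previous one. This is well defined because some function on the cycle is not a parity function. □

### 3.2 An Algorithm with Repairs

To *open* a variable is to reveal all slots that hold it. The algorithm works in rounds. Within a round, a function is *touched* once one of its slots has been revealed, and its unrevealed slots are *pending*. Apart from the first variable, a variable is always opened by first revealing a pending slot. The other slots holding it are then examined in turn. Each of them either touches a new function or is itself pending, and we call the latter event a *collision*. The revealed graph is connected, and its number of independent cycles is the number of collisions.

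We use two procedures.

- To *propagate*, repeatedly take a demand, open the variable in its slot, give it the demanded value, and substitute this value into the newly touched functions.
- To *inspect*, repeatedly open the variable in a pending slot of a touched function that is currently a parity function. No values are assigned.

A round consists of the following steps.

1. Open a uniformly random variable, set it to 0, and propagate. Then inspect. Stop early after any opening that causes a collision.
2. If there was no collision, keep the result of the propagation and end the round.
3. If there was exactly one collision, undo the propagation. Take the touched functions with their tables as at the start of the round, put a separate dummy variable in each pending slot, and solve this instance by Lemma 3.1. Give the opened variables their values in this solution. Replace the touched functions by demands that give each pending slot the value of its dummy. Propagate and inspect again.

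The algorithm fails if a round has two collisions. Once $m\le e^{-s_1}n$, for a constant $s_1$ chosen below, it solves each remaining component by Lemma 3.1, and fails if the lemma does not apply.

A completed round never creates a parity cycle. Such a cycle would contain a newly created parity function, and the last inspection would have met a collision. So Step 3 can always be carried out. Every solution of the instance left by a round extends to a solution of the instance before it.

Put
$$P=\frac{\lambda T+(b/q)B}m,\qquad Q=\frac{\lambda T+2(b/q)C}m,\qquad \Psi=(1-P)^2-Q .$$
The *size* of a round is the number of opened variables plus the number of touched functions.

**Lemma 3.2.** *Fix $c>0$, and suppose that $m\ge cn$, $P\le1/2$ and $\Psi\ge c$. A round on $I(\sigma)$ has a collision with probability $O(1/n)$. It has two collisions or size above $\ln^2n$ with probability $O(n^{-3/2})$. Given that the first propagation has no collision and size at most $\ln^2 n$, the expected changes it makes to $m,T,B,C$ are, up to $o(1)$,*
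$$-\frac1\Psi,\qquad-\frac{(3-P)T}{\Psi m},\qquad\frac{2qT-(2-P)B}{\Psi m},\qquad\frac{(1-P)qT-2C}{\Psi m}. \tag{3.2}$$

*Proof:* We follow the round only until its size exceeds $\ln^2n$, so the densities change by $O(\ln^2n/n)$. An opened variable lies in each side slot with probability about $1/m$. If it is the first variable or was reached through a side slot, the same holds for each main slot. If it was reached through a main slot, it lies in no other main slot. So the mean matrix of new demands, with types ordered (main, side), is
$$M=\begin{pmatrix}P&Q\\P&P+Q\end{pmatrix}$$
up to $o(1)$. We have $\det(\mathrm{Id}-M)=\Psi\ge c$ and $P\le 1/2$. Hence the entries of $(\mathrm{Id}-M)^{-1}(1,1)^{\mathsf T}$ lie between 1 and $O(1)$. Use them as weights for the two types of demand. Each opening then lowers the total weight by $1-o(1)$ in conditional expectation.

The number of functions touched by an opening is dominated by $1+\mathrm{Bin}(2n,2/(cn))$, which has an exponential tail. So a propagation started from $j$ demands has size above $O(j)+i$ with probability $O(e^{-\Omega(i)})$. The same holds for an inspection: a parity function always produces a demand, so the mean matrix of an inspection is entrywise at most $M$. A round has at most four such phases. Its size $L$ therefore satisfies $\Pr\{L>i\}=O(e^{-\Omega(i)})$ for $i\le\ln^2n$.

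With $j$ pending slots, an opening causes a collision with conditional probability $O((j+1)/n)$, and two collisions with probability $O((j+1)^2/n^2)$. Summing over the openings gives $O(1/n)$ for one collision and $O(\ln^8n/n^2)$ for two.

Finally, consider the branching process with matrix $M$ started from one individual of side type. Its expected numbers of individuals of main and side type are $P/\Psi$ and $(1-P)/\Psi$. An opening of main type touches on average $2T/m$, $B/m$ and $2C/m$ functions of the three classes. For side type the numbers are $3T/m$, $2B/m$ and $2C/m$. With probability $q$, a touched ternary function joins class $B$ if it was touched at a side slot, and class $C$ if it was touched at its main slot. Together with the exponential tail, this gives (3.2). □

### 3.3 The Sharp Threshold

Use $s=\ln(n/m)$ as time, and put $t=T/m$ and $g=2b-\lambda$. By (3.1), $0<g<1/3$. The differential equations with drift (3.2) become
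$$t'=-(2-P)t,\qquad P'=-P(1-P)+gt,\qquad Q'=-Q+g(1-P)t, \tag{3.3}$$
with $t(0)=1$ and $P(0)=Q(0)=\lambda$. By (3.1), $\Psi(0)=(1-\lambda)^2-\lambda>0$.

**Lemma 3.3.** *The solution of (3.3) satisfies $0\le P\le\sqrt3/4$ and $\Psi(s)\ge\Psi(0)e^{-s}$ for all $s\ge0$. Moreover, $t,P,Q\to0$ as $s\to\infty$.*

*Proof:* Clearly $P,Q\ge0$. As long as $P\le1/2$, we have $t\le e^{-3s/2}$ and $P'\le-P/2+e^{-3s/2}/3$. With $y=e^{-s/2}$, this gives
$$P\le y\Big(\lambda+\frac{1-y^2}3\Big)\le\frac{3y}4-\frac{y^3}3\le\frac{\sqrt3}4<\frac12 .$$
So these bounds hold for all $s$, and $t,P,Q\to0$. By (3.3),
$$\Psi'+\Psi=(1-P)\big[1+P(1-2P)-3gt\big]\ge0. \qquad\square$$

**Theorem 3.1.** *For every fixed $z<z_0$, a randomized polynomial time algorithm finds a solution of $N(n,2,z)$ whp. Consequently,*
$$\lim_n\Pr\{N(n,2,z)\text{ is soluble}\}=\begin{cases}1,&z<z_0,\\0,&z>z_0.\end{cases}$$

*Proof:* The case $z>z_0$ is the theorem of Gao and Culberson (2002), reproved by Choi, Jung and Kim (2008). Let $z<z_0$. Choose $s_1$ so that the solution has $(T+B+C)/m<1/20$ at time $s_1$. Choose $c$ so that, up to time $s_1+1$, it stays strictly inside the region of Lemma 3.2. Define
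$$F(\sigma)=\Pr\{I(\sigma)\text{ has no parity cycle and the algorithm fails on it}\}.$$

Let $K_0(\sigma,\sigma')$ be the probability that the first propagation has no collision, has size at most $\ln^2n$, and leaves the counts $\sigma'$. Let $K_1(\sigma,\sigma')$ be the probability that Step 3 is carried out and that its propagation ends with no further collision, total size at most $\ln^2n$, and counts $\sigma'$. Neither event refers to the inspection that follows it.

Given either event, the remaining instance is distributed as $I(\sigma')$. Its slots are conditioned only to avoid the opened variables, and its new binary tables only to have no adjacent zeros. In the second case, every function touched by the first inspection has been removed.

If a round is completed, the remaining instance has no parity cycle. Ignoring the outcome of the last inspection can only enlarge an event. So in the region of Lemma 3.2,
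$$F(\sigma)\le\sum_{\sigma'}(K_0+K_1)(\sigma,\sigma')F(\sigma')+O(n^{-3/2}).$$
The kernel $K_0$ has mass $1-O(1/n)$, and $K_1$ has mass $O(1/n)$. Normalize their sum to a Markov kernel, and stop the resulting chain when $m\le e^{-s_1}n$ or when it leaves the region. There are at most $n$ steps, so
$$F(n,n,0,0)=O\big(E\,F(\sigma_{\rm stop})+n^{-1/2}\big). \tag{3.4}$$

The chain has increments $O(\ln^2n)$, and its drift is (3.2) up to $o(1)$. This drift is a Lipschitz function of $\sigma/n$ in the region. Under these conditions, the theorem of Wormald (1999, Theorem 5.1) says that whp $\sigma/n$ stays within $o(1)$ of the solution of the differential equations. Thus whp the chain stops with $m\sim e^{-s_1}n$ and $T+B+C\le m/10$.

In such a state, explore a component by opening the variables in all pending slots. Each opening creates at most $0.6+o(1)$ pending slots on average. As in Lemma 3.2, the component of a given variable has two independent cycles with probability $O(n^{-3/2})$. So whp no component does, and Lemma 3.1 gives $F(\sigma_{\rm stop})=o(1)$. The initial instance has no parity functions, so (3.4) proves the theorem. □

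## 4. Analysis of the Model for Large k

Write
$$p_a=1-z_a2^{-k-1}=\frac{1+\delta_a}2$$
for the fraction of ones in the table of $f_a$. Then $\sum_a\delta_a=(1-z2^{-k})n+O(1)$, and $1-z_k^*2^{-k}=e^{-k/2}/4$.

### 4.1 The Upper Bound of $z=z_k^*$

Call a solution $x$ *maximal* if there is no $v$ such that $x_v=0$ and $x^v$ is a solution. Every soluble instance has a maximal solution.

**Theorem 4.1.** *If $k\ge8$ and $z>z_k^*$, then $N(n,k,z)$ is insoluble whp.*

*Proof:* Since $z_k^*<2^k-1$ for $k\ge8$, we may assume $z\le2^k-1$. Condition on $G$ and the $z_a$. An assignment $x$ is a solution with probability $\prod_ap_a$. Given that it is, the other entries of each table are uniformly permuted, and $x^v$ is a solution with probability at least $2^{-d(v)}$.

Independent uniform permutations of fixed lists are negatively associated (Joag-Dev & Proschan, 1983). In particular, for decreasing events on disjoint sets of entries, the probability of the intersection is at most the product of the probabilities. The events "$x^v$ is not a solution" are of this kind. So the expected number of maximal solutions is at most
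$$\prod_ap_a\prod_v\big(2-2^{-d(v)}\big)\le\exp\Big(\sum_a\delta_a-\sum_v2^{-d(v)-1}\Big).$$
By (2.1), whp the exponent is $\big(2^{-k}(z_k^*-z)+o(1)\big)n$, which tends to $-\infty$. □

### 4.2 Small Sub-problems

For the rest of Section 4, $k$ is sufficiently large, $n$ is large in terms of $k$, and the constants in $O(\cdot)$ are absolute. We assume $z_k^*-1\le z\le2^k-1$, so that $0<\delta_a\le e^{-k/2}$. Put
$$\varepsilon=ke^{-k/2},\qquad\beta=e^{-0.34k},\qquad D=k^{-202}n .$$

The Fourier coefficients of a function $h$ on a cube are the averages $\hat h(I)$ of $h(y)(-1)^{\sum_{v\in I}y_v}$.

**Definition 4.1.** *A table $f$ is* good *if, for every set $J$ of its variables, all Fourier coefficients of*
$$y\mapsto f(y)\prod_{v\in J}f(y^v)-2^{-|J|-1}$$
*have absolute value at most $\beta/10$. Otherwise it is* bad.

Goodness is invariant under translations of the cube. After at most two variables are fixed, each Fourier coefficient is a signed sum of at most four original ones. Taking $J=\emptyset$, we see that any values of two variables of a good function extend to a satisfying assignment. For an arbitrary function this holds for one variable, because $z_a<2^k$.

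**Lemma 4.1.** *Given $z_a$, the table of $f_a$ is bad with probability at most $e^{-k^2}$.*

*Proof:* First let the entries be independent, each equal to 1 with probability $p_a$. Each coefficient in Definition 4.1 has mean $O(e^{-k/2})$, and one entry changes it by at most $(k+2)2^{-k-1}$. By bounded differences, it exceeds $\beta/10$ in absolute value with probability at most $2\exp(-\Omega(\beta^22^k/k^2))$, and $\beta^22^k\ge e^{0.01k}$. There are $4^{k+1}$ coefficients. Conditioning on exactly $z_a$ zeros costs a factor of at most $2^{k+1}+1$. □

For a set $S$ of variables, let $c(S)$ be the number of functions with at most two variables in $S$.

**Lemma 4.2.** *Whp the following hold.*

*(a) Every set of $s\le k^{-200}n$ vertices of $G$ spans at most $1.01s$ edges.*

*(b) No set of $s$ vertices that includes at least $s/6$ bad functions spans more than $s$ edges.*

*(c) $\sum_{D<|S|\le n/4}0.501^{|\Gamma(S)|}\le n^2$.*

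*(d) $\sum_{|S|>n/4}10^{c(S)}\le2^n\exp(e^{-k/5}n)$.*

*Proof:* Relabel the functions at random. Any $j$ given edges are all main edges with probability at most $(n-j)!/n!\le(e/n)^j$. So any $\ell$ given edges are present with probability at most $(e/n+k/(n-1))^\ell\le(2k/n)^\ell$. For $\ell>s$, the expected number of $s$-sets spanning at least $\ell$ edges is therefore at most
$$(2en/s)^s(2eks/n)^\ell .$$

For (a), take $\ell=\lfloor1.01s\rfloor+1$. The bound is at most $[4e^2k(2eks/n)^{0.01}]^s\le2^{-s}$, and it tends to 0 for each fixed $s$. So its sum over $s$ tends to 0.

For (b), take $\ell=s+1$ and multiply by $2^se^{-k^2s/6}$, using Lemma 4.1. The sum over $s$ tends to 0.

For (c), let $|S|=un$. The functions miss $S$ independently, each with probability at most $e^{-ku}$. With $H$ the natural entropy function, the sets of this size contribute in expectation at most
$$\exp\big(n[H(u)+\ln(0.501+0.499e^{-ku})]\big).$$
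For $k^{-202}\le u\le10/k$, the bracket is at most $u(1+202\ln k)-0.04ku<0$. For $10/k\le u\le1/4$, it is at most $0.57-0.69<0$. Markov's inequality gives (c).

For (d), a function has at most two variables in $S$ with probability at most $k^2(3/4+o(1))^{k-2}\le e^{-k/4}$. So $E\,10^{c(S)}\le\exp(9e^{-k/4}n)$, and Markov's inequality applies again. □

For a set $X$ of functions, call a variable *shared* if it lies in at least two members of $X$. Let $\ell(X)$ be the number of edges between $X$ and its shared variables. There are at most $\ell(X)/2$ shared variables, so (a) gives
$$\ell(X)\le2.05|X|\qquad\text{whenever }|X|\le D. \tag{4.1}$$

**Lemma 4.3.** *Whp every set of at most $D$ functions is soluble.*

*Proof:* Suppose $X$ is a minimal insoluble set of $m\le D$ functions. Let $m'$ of them be good, and let there be $y$ shared variables. By minimality, every member has at least two shared variables, and every good member has at least three. Thus $\ell(X)\ge2m+m'$ and $\ell(X)\ge2y$, and so $\ell(X)\ge m+y$.

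If $\ell(X)=m+y$, the functions and shared variables form disjoint cycles. Each function excludes at most one pair of values of its two shared variables, since $z_a<2^k$. The argument of Lemma 3.1 then solves $X$, a contradiction.

So $\ell(X)>m+y$. By (4.1), $m'\le0.05m$ and $m+y\le3m$. This contradicts Lemma 4.2(b). □

We next set aside the exceptional functions, using a closure argument of the kind found in Alon and Kahale (1997).

**Lemma 4.4.** *Whp there is a set $W$ of at most $2e^{-0.79k}n$ functions, determined by $G$ and the set of bad functions, with the following property. Every function outside $W$ is good, has only variables of degree in $[k/20,5k]$, and has at most two variables in $\Gamma(W)$.*

*Proof:* Start with the functions that are bad or contain a variable of degree outside $[k/20,5k]$. Let $w$ be their number. The Poisson tails at $k/20$ and $5k-1$ are at most $e^{-0.8k}$, and $\sum_v d(v)=(k+1)n$. So the convergence of the degree distribution and Lemma 4.1 give $w\le e^{-0.79k}n$ whp.

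Repeatedly add a function having at least three variables in the neighborhood of the current set. Suppose that $w\ge1$ and that $w$ additions occur. For each added function, select three edges that justified its addition. Join each of the $y\le3w$ variables so selected to the first function of the set that contains it. This gives $3w+y$ distinct edges on $2w+y$ vertices, contradicting Lemma 4.2(a). □

### 4.3 A Weighted Count of Maximal Solutions

In this subsection and the next two, let $z=z_k^*-e^{-k/30}$. Condition on $G$, the $z_a$, the set of bad functions, and the tables in $W$. Assume that (2.1) holds for the values of $\theta$ used below, and that the conclusions of Lemmas 4.2–4.4 hold.

Fix the variables of $\Gamma(W)$ so as to satisfy $W$. At most $e^{-0.78k}n$ variables are fixed. Let $V$ be the set of the other variables, and call the functions outside $W$ *active*. For an active $a$, let $\partial a$ be its set of variables in $V$. Every function containing a variable of $V$ is active. From now on, $a$ ranges over active functions, $v$ over $V$, and $x,y$ over $\{0,1\}^V$.

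The active tables are independent, each uniform among the good tables with $z_a$ zeros. By translation invariance, $E f_a(x)=p_a$. Revealing entries one at a time and using Lemma 4.1, we find that for $j\le2k+4$,
$$\Pr\{j\text{ given entries of }f_a\text{ take prescribed values}\}=2^{-j}(1+O(\varepsilon)). \tag{4.2}$$

The *pattern* of $a$ at $x$ is the list consisting of $f_a(x)$ and the bits $f_a(x^v)$, $v\in\partial a$. Let $\pi_a(x)$ be the probability of the pattern that actually occurs, and define
$$w_a(x)=\frac{2^{-|\partial a|}f_a(x)}{\pi_a(x)}=2f_a(x)(1+O(\varepsilon)).$$
Then $Ew_a(x)=1$. Under the law tilted by $w_a(x)$, the bits $f_a(x^v)$ are independent and fair. Given $f_a(x)=1$, the variable $p_aw_a(x)$ has mean 1 and equals $1+O(\varepsilon)$. Hence
$$Ew_a(x)^2=p_a^{-1}(1+O(\varepsilon^2))\le3. \tag{4.3}$$

Our weighted count is $Z$, where
$$Y(x)=\prod_aw_a(x)\prod_v\Big(1-(1-x_v)\prod_{a\ni v}f_a(x^v)\Big),$$
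$$Z=\frac1\mu\sum_xY(x),\qquad\mu=\prod_v\big(2-2^{-d(v)}\big).$$
If $Z>0$, the instance is soluble.

For $J\subseteq\partial a$, put
$$h_a(x,J)=w_a(x)\prod_{v\in J}f_a(x^v)-2^{-|J|}.$$
This function of the pattern has mean zero. By Definition 4.1, its Fourier coefficients in $x$ satisfy
$$|\hat h_a(I,J)|\le0.8\beta+O(\varepsilon)\le\beta. \tag{4.4}$$
If $a$ has no fixed variable, then also $\hat h_a(\emptyset,\emptyset)=\delta_a+O(\varepsilon)=O(\varepsilon)$.

For a set $A$ of active functions, let $d_A(v)$ be the number of its members that contain $v$. Expanding the products gives $Y(x)=\sum_AY_A(x)$, where
$$Y_A(x)=\sum_{U\subseteq V}\ \prod_{v\in U}(x_v-1)2^{d_A(v)-d(v)}\prod_{a\in A}h_a(x,U\cap\partial a). \tag{4.5}$$
The term $Y_A(x)$ depends only on the patterns at $x$ of the members of $A$, and it has mean zero in each of them. So terms with different $A$ are orthogonal.

Put $Z_A=\mu^{-1}\sum_xY_A(x)$. A variable with $d_A(v)=0$ contributes the factor $2-2^{-d(v)}$ to the sum, which cancels its factor in $\mu$. Thus $Z_\emptyset=1$, and $Z_A$ is the product of $Z_C$ over the connected components $C$ of $A$. Here two functions are adjacent if they share a variable of $V$.

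This adjacency graph has maximum degree at most $\Delta=6k^2$. So does the graph on $V$ in which two variables are adjacent if they share a function. In either graph, at most $(e\Delta)^j$ connected sets of size $j$ contain a given vertex.

Let $\Xi$ be the sum of $Z_A$ over those $A$ whose components all have size at most $D$. The proof now has two steps. We show that $\Xi$ is not too small, and then that $Z-\Xi$ is much smaller.

### 4.4 The Small Components

**Lemma 4.5.** *Whp $\Xi\ge\exp(-e^{-0.73k}n)$.*

*Proof:* Let $C$ be connected with $|C|\le D$. In (4.5), expand each $h_a$ in its Fourier series, with index $I_a$, and sum over $x$. This writes $Z_C$ as a linear combination of products $\prod_{a\in C}\hat h_a(I_a,U\cap\partial a)$, with $U$ ranging over sets of variables of $C$. The sum of the absolute values of the coefficients factorizes over these variables.

- If $d_C(v)=1$ and $v\notin U$, the sum over $x_v$ vanishes unless $v$ lies in no $I_a$. Allowing for both $v\notin U$ and $v\in U$, the factor of $v$ is
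$$\frac{2+4\cdot2^{-d(v)}}{2-2^{-d(v)}}=1+O(2^{-k/20}).$$
- If $d_C(v)\ge2$, the factor of $v$ is at most $2^{d_C(v)}\cdot3/(2-2^{-d(v)})\le4^{d_C(v)}$.

By (4.1) and (4.4), $|Z_C|\le(20\beta)^{|C|}$.

Suppose $C=\{a\}$ and $a$ has no fixed variable. The coefficient of $\hat h_a(\emptyset,\emptyset)$ is at least 1, so the other coefficients have total absolute value $O(k2^{-k/20})$. Hence
$$|Z_{\{a\}}|=O(\varepsilon+k2^{-k/20}\beta)\le e^{-0.37k}.$$

Define $\tau_a=\sum2^{|C|}|Z_C|$, where the sum is over connected $C\ni a$ with $|C|\le D$. Then
$$\tau_a\le2|Z_{\{a\}}|+\sum_{j\ge2}(40e\Delta\beta)^j .$$
So $\tau_a\le e^{-0.33k}$ always, and $\tau_a\le3e^{-0.37k}$ if $a$ has no fixed variable. At most $5ke^{-0.78k}n$ active functions have a fixed variable. Therefore $\sum_a\tau_a^2\le10e^{-0.74k}n$.

For a set $B$ of active functions, let $\Xi(B)$ be the part of $\Xi$ with $A\subseteq B$. We claim that $\Xi(B)>0$ and
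$$\Big|\frac{\Xi(B)}{\Xi(B\setminus a)}-1\Big|\le\tau_a\qquad(a\in B). \tag{4.6}$$
Sorting the terms by the component that contains $a$ gives
$$\Xi(B)=\Xi(B\setminus a)+\sum_{C}Z_C\,\Xi(B\setminus C^+).$$
Here $C$ ranges over the connected sets with $a\in C\subseteq B$ and $|C|\le D$, and $C^+$ consists of $C$ and its neighbors. By induction on $|B|$,
$$0<\frac{\Xi(B\setminus C^+)}{\Xi(B\setminus a)}\le(1-e^{-0.33k})^{-(\Delta+1)|C|}\le2^{|C|}.$$
This proves (4.6).

Now reveal the active tables one at a time. Let $B_j$ consist of the first $j$ functions, and put $R_j=\Xi(B_j)/\Xi(B_{j-1})-1$. Each $Z_A$ has mean zero in each table of $A$, so the $R_j$ are bounded martingale differences. Whp their sum is at least $-n^{2/3}$. Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, we obtain
$$\ln\Xi\ge-n^{2/3}-\sum_a\tau_a^2\ge-e^{-0.73k}n. \qquad\square$$

### 4.5 The Large Components and a Matching Lower Bound

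For $S\subseteq V$, let $x^S$ be obtained from $x$ by flipping the variables of $S$. We first bound the second moment over nearby pairs.

**Lemma 4.6.** *We have*
$$\mu^{-2}\sum_{|S|\le n/4}\sum_xE\big[Y(x)Y(x^S)\big]\le\exp\big(-2^{-k}e^{-k/30}n+O(e^{-0.74k})n\big).$$

*Proof:* Put $y=x^S$. Suppose some $v\in S$ shares no function with another member of $S$. By symmetry, assume $x_v=0$. Every function containing $v$ has the same value at $x^v$ and at $y$. So $Y(y)\ne0$ forces $Y(x)=0$. We may therefore restrict attention to sets $S$ with no isolated variable.

For $a\in\Gamma(S)$, the assignments $x$ and $y$ select different entries, and (4.2) gives $E[w_a(x)w_a(y)]=1+O(\varepsilon)$. For $a\notin\Gamma(S)$, we have $w_a(x)=w_a(y)$. Under the law tilted by $w_a(x)^2$, the bits $f_a(x^v)$ have density $1+O(\varepsilon)$ relative to fair bits. They therefore dominate independent bits with a common mean $\rho$, where $1/2-O(\varepsilon)\le\rho\le1/2$.

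Drop all the variable factors of $Y(y)$. Drop also the factors of $Y(x)$ that belong to the at most $(k+1)|\Gamma(S)|$ variables occurring in the functions of $\Gamma(S)$. The remaining factors are decreasing in the bits. Each dropped variable contributes $2\le(2-\rho^{d(v)})(1+2^{-k/20})$ to the sum over $x$. Using (4.3), we get
$$\sum_xE[Y(x)Y(x^S)]\le e^{O(\varepsilon^2)n}\Big(\prod_ap_a^{-1}\Big)\Big(\frac12+O(k2^{-k/20})\Big)^{|\Gamma(S)|}\prod_v\big(2-\rho^{d(v)}\big).$$
We have $\rho^{d(v)}=2^{-d(v)}(1-O(k\varepsilon))$. By (2.1), the last product is thus at most $\mu e^{O(\varepsilon^2)n}$. So the quantity in the lemma is at most
$$e^{O(\varepsilon^2)n}\Big(\mu\prod_ap_a\Big)^{-1}\sum_S0.501^{|\Gamma(S)|}, \tag{4.7}$$
where $S$ ranges over the sets of size at most $n/4$ with no isolated variable.

By (2.1) and the bound on $|W|$,
$$\begin{aligned}\ln\Big(\mu\prod_ap_a\Big)&\ge\sum_a(\delta_a-\delta_a^2)-\sum_v\big(2^{-d(v)-1}+4^{-d(v)}\big)-O(e^{-0.78k})n\\&\ge2^{-k}e^{-k/30}n-O(e^{-0.75k})n .\end{aligned} \tag{4.8}$$

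It remains to bound the sum in (4.7). Sets with $|S|>D$ contribute at most $n^2$, by Lemma 4.2(c). For $|S|\le D$, Lemma 4.2(a) gives $|\Gamma(S)|\ge\sum_{v\in S}(d(v)/1.01-1)$. Hence
$$0.501^{|\Gamma(S)|}\le\prod_{v\in S}\theta_v,\qquad\theta_v=2\cdot0.505^{d(v)}.$$
Split $S$ into its connected components, all of size at least 2. Charge each component to a member with the largest $\theta_v$. Since $e\Delta\theta_v\le1/2$, the sum over these $S$ is at most
$$\exp\Big(\sum_v\sum_{j\ge2}(e\Delta\theta_v)^j\Big)\le\exp\Big(2e^2\Delta^2\sum_v\theta_v^2\Big)\le\exp(e^{-0.74k}n).$$
The last step uses (2.1) and $1-0.505^2>0.744$. Substituting this and (4.8) into (4.7) proves the lemma. □

**Lemma 4.7.** $E(Z-\Xi)^2\le\exp(-e^{-0.728k}n)$.

*Proof:* By orthogonality,
$$E(Z-\Xi)^2\le\sum_{|A|>D}EZ_A^2=\mu^{-2}\sum_{S,x}\ \sum_{|A|>D}E\big[Y_A(x)Y_A(x^S)\big].$$
We use two crude bounds. First, $\mu\ge2^n\exp(-2\cdot2^{-k/20}n)$. Second, the conditional expectation of $Y(x)$ given the tables of $A$ equals $\sum_{A'\subseteq A}Y_{A'}(x)$, and it lies between 0 and $\prod_{a\in A}w_a(x)$. By (4.3), it follows that
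$$EY_A(x)^2\le3^{|A|}. \tag{4.9}$$

**Case 1: $|S|\le n/4$.** The inner sum equals $E[Y(x)Y(x^S)]$ minus the terms with $|A|\le D$. By (4.9), those terms have total absolute value at most $\sum_{j\le D}\binom nj3^j\le e^{n/100}$. There are at most $4^ne^{-n/8}$ pairs $(x,S)$. So this case contributes at most $e^{-n/10}$ plus the bound of Lemma 4.6.

**Case 2: $|S|>n/4$.** Consider the conditional expectation operator from mean-zero functions of the pattern of $a$ at $x^S$ to mean-zero functions of its pattern at $x$. Let $\gamma_a\le1$ be its $L^2$ norm.

If $|S\cap\partial a|\ge3$, the two patterns use disjoint entries. By (4.2), their joint law then has density $1+O(\varepsilon)$ relative to the product of the marginals, so $\gamma_a=O(\varepsilon)$.

The norm of a tensor product of operators is the product of their norms. With (4.9), this gives
$$\big|E[Y_A(x)Y_A(x^S)]\big|\le\prod_{a\in A}3\gamma_a .$$
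Consequently,
$$\sum_{|A|>D}\big|E[Y_A(x)Y_A(x^S)]\big|\le e^{-D}\prod_a(1+3e\gamma_a)\le e^{-D}\,10^{c(S)}e^{O(\varepsilon)n}.$$
By Lemma 4.2(d), this case contributes at most $\exp(-D+O(2^{-k/20})n)\le e^{-D/2}$.

Since $2^{-k}e^{-k/30}\ge e^{-0.727k}$, the two cases together prove the lemma. □

**Theorem 4.2.** *There is an absolute constant $k_0$ such that, for every fixed $k\ge k_0$,*
$$\lim_n\Pr\{N(n,k,z)\text{ is soluble}\}=\begin{cases}1,&z\le z_k^*-e^{-k/30},\\0,&z>z_k^*.\end{cases}$$

*Proof:* The second case is Theorem 4.1. For the first, monotonicity allows us to take $z=z_k^*-e^{-k/30}$. By Lemma 4.7 and Markov's inequality,
$$\Pr\big\{|Z-\Xi|\ge\exp(-e^{-0.73k}n)\big\}\le\exp\big(2e^{-0.73k}n-e^{-0.728k}n\big)\to0 .$$
With Lemma 4.5, this gives $Z>0$ whp. The conditions assumed in Section 4.3 hold whp, so the instance is soluble whp. □

### 4.6 Hardness Above the Threshold

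An instance is equivalent to the $(k+1)$-SAT formula with one clause for each zero of each table. We apply the width method of Ben-Sasson and Wigderson (2001). Their theorem says that if every resolution refutation of a $(k+1)$-SAT formula on $n$ variables contains a clause of width at least $w\ge k+1$, then every refutation has size $\exp(\Omega((w-k-1)^2/n))$.

**Theorem 4.3.** *For every sufficiently large fixed $k$ there is $c_k>0$ such that, for $z_k^*<z\le2^k-1$, whp $N(n,k,z)$ is insoluble and every resolution refutation of it has size at least $e^{c_kn}$.*

*Proof:* Insolubility is Theorem 4.1. Define the measure of a clause as the least number of local fitness functions that imply it. Initial clauses have measure at most 1, and the measure is subadditive under resolution. By Lemma 4.3, the empty clause has measure above $D$. So every refutation contains a clause of measure $m\in(D/2,D]$. Let $X$ be a set of $m$ functions that implies this clause.

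Each good member of $X$ has at least three variables that are shared in $X$ or occur in the clause. Otherwise, take an assignment that satisfies the other members and falsifies the clause. Changing only the remaining variables of this member would satisfy all of $X$ while still falsifying the clause.

By Lemma 4.4, there are at most $D/100$ bad functions. By (4.1), the clause has width at least $3(m-D/100)-2.05m\ge D/4$. □

## 5. Implications and Conclusions

For $k=2$, the bound of Gao and Culberson is a sharp threshold. The problem is easy on both sides of it: their 2-SAT sub-problem certifies insolubility above $z_0$, and the algorithm of Section 3 finds a solution below $z_0$. This confirms what their experiments suggested.

For large $k$ the transition has a different cause. All sub-problems up to a linear size are soluble, and the transition occurs where the expected number of maximal solutions stops growing exponentially. Just above it, and up to $z=2^k-1$, any Davis–Putnam solver whose runs yield resolution proofs needs exponential time. So the easiness observed at $k=2$ does not carry over to large fixed $k$ for these solvers.

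Several questions remain. For large $k$ we have confined the transition to an interval of length $e^{-k/30}$, but we have not proved that a single threshold exists inside it. The constant $k_0$ given by our proof is large, and for $3\le k<k_0$ we have no matching lower bound. Finally, Theorem 4.2 is an existence result, and we do not know whether solutions can be found efficiently near $z_k^*$.
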